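# The Communication Cost of Pursuing a Chaotic Target with a Divided Motion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers drones that know the motion law of a target only on their own regions of a $d$-dimensional state space, and whose messages arrive $\tau$ steps late. The law is a $C^s$-small ($s\ge2$), possibly time-varying perturbation of a known map. The drones must guide a follower that cannot see the target, within a small fixed tolerance. An undivided law requires only a bit rate independent of $\tau$. We show that the cost becomes exponential in $\tau$ for several classes of chaotic targets once two drones have exclusive regions. First, take any ergodic volume-preserving diffeomorphism with top Lyapunov exponent $\lambda_1>0$, volume-preserving perturbations, a uniform initial state, a transient $O(\tau)$ and a subexponential bit rate. In the limit of small perturbations, the number of bits to be shared before the flight has exponent exactly $d\lambda_1/(2s-1)$. Second, for irreducible chaotic toral automorphisms and $s(s-1)\ge d-1$, we determine in the same limit the trade-off among shared bits, message size, a fixed number of rounds and forecast horizon. Finally, an exponential lower bound holds even for time-invariant laws, over worst-case initial states, if a horseshoe meets both regions.

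**Keywords:** Cooperative control, distributed learning, data-rate theorem, communication complexity, Lyapunov exponents.

## 1. Introduction

A team of camera-equipped drones can follow a target more closely after learning how it moves. To reduce the load of learning, Saito et al. (2022) divide the workspace into expert regions, train one Gaussian process per drone, and fuse the predictions. Their simulated target imitates a forced Duffing oscillator. Their analysis treats communication as instantaneous, whereas in their experiment delay is one of the factors that keep the gains below the level required by their theorem.

Delay is normally compensated by running the model forward. With a divided model, however, a drone does not know where its part will be needed until the others have evaluated theirs. Each such exchange costs another delay, during which a chaotic target amplifies every error. This paper asks how much communication it takes to stay ahead of the target.

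Cooperative Gaussian process control has error bounds for particular fusion rules (Lederer et al., 2023), recently including delayed predictions (Dai et al., 2026). Data-rate theorems give limits for all schemes in terms of entropy and volume growth, but assume that both ends of the channel know the model (Savkin, 2006; Matveev and Pogromsky, 2016). Parallel-in-time integration combines a coarse global model with fine local corrections (Lions et al., 2001). Gonzalez et al. (2025) relate the conditioning of optimization-based parallel evaluation to the top Lyapunov exponent. Lower bounds on rounds are known for discrete pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020) and, through graph distance, for distributed dynamic programming (Shihab, 2026). To our knowledge, no sharp limit was known for a divided smooth model.

The contributions are as follows. The lower bounds allow arbitrary randomized protocols and unlimited computation. They assume a small tolerance and two drones with exclusive regions.

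1. We give a protocol for general $C^s$ models, with a cost determined by their volume growth rates (Theorem 1).
2. We find exact exponents for small time-varying perturbations. For ergodic volume-preserving chaos with a uniform initial state, sharing the entire model at the required accuracy has exponent $d\lambda_1/s$. Sharing the $s/(2s-1)$-th power of that amount suffices with $O(\tau^2)$ bits per step, and no subexponential bit rate improves this power (Theorem 2). For irreducible toral automorphisms with $s(s-1)\ge d-1$, the whole trade-off of Theorem 1 is optimal (Theorem 3). These converses cover a fixed number of rounds, or a transient $O(\tau)$.
3. We prove an exponential lower bound for time-invariant, possibly dissipative models with a horseshoe meeting both regions (Theorem 4).

The protocol uses the coarse–fine idea of parallel-in-time integration and the ellipsoid covering of Douady and Oesterlé (1980). The lower bounds turn the steering of chaos by small perturbations (Shinbrot et al., 1990) into a pointer-chasing problem.

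## 2. Problem Setting

### 2.1 Target Motion

The state lies in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and obeys

$$x_{t+1}=F_t(x_t),\qquad F_t=f+g_t,\qquad \|g_t\|_{C^s}\le\rho .$$

The $C^\infty$ map $f$, the integer $s\ge2$ and $\rho>0$ are known. Such maps $F_t$ are called *admissible*, and a sequence of them is a *model*. A model is *time-invariant* if $F_t=F_0$ for all $t$.

Let $\|\wedge^kA\|$ be the product of the $k$ largest singular values of $A$. Define

$$\Lambda_k=\inf_{j\ge1}\frac1j\log\sup_{\Phi,x}\|\wedge^kD\Phi(x)\|,\qquad k=1,\dots,d,$$

where $\Phi$ ranges over compositions of $j$ admissible maps. By submultiplicativity the infimum is a limit. As $\rho\downarrow0$, each $\Lambda_k$ decreases to its value for $f$ alone. Logarithms are natural. The letter $C$ denotes constants independent of the horizon, the delay and the bit budgets.

### 2.2 Offline Data: Expert Regions

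Open sets $\Omega_1,\dots,\Omega_n$ cover $\mathbb T^d$. Drone $i$ knows every $F_t$ exactly on $\Omega_i$. This idealizes an expert whose learning is complete, so that only the cost of division remains. The lower bounds use the following condition.

**Assumption 1.** For $i=1,2$ there is a nonempty open set $U_i\subset\Omega_i$ that meets no other region.

Before $x_0$ is known, each drone may broadcast $M$ bits in total, over any number of exchanges. We call this the *preflight phase*. All broadcasts reach every drone and a *follower*, which holds no part of the model.

### 2.3 Online Data and Control Objective

Fix a tolerance $\varepsilon>0$.

**Problem F (forecast).** Everyone sees $x_0$. In each of $R$ rounds, the drones simultaneously broadcast $B$ bits each. The follower then outputs $\hat x_t$ for all $t\le H$.

**Problem P (pursuit).** At each time $t$, every drone sees $x_t$ and broadcasts $B$ bits, which arrive at time $t+\tau$. The follower never sees the target and outputs its set point $\hat x_t$ at time $t$.

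A protocol *succeeds* at time $t$ if $|\hat x_t-x_t|\le\varepsilon$ with probability at least $2/3$, for every model and every $x_0$. It succeeds *on average* if this holds for every model with $x_0$ uniform.

A single drone knowing the whole model could send a rounding of $x_{t+\tau}$ at time $t$. Thus, without division, $M=0$ and $B=O(\log(1/\varepsilon))$ solve Problem P for every $\tau$ and all $t\geq\tau$.

## 3. Pursuit with a Divided Model

Suppose $\Lambda_1>0$. For $\mu>0$ and $0\le\beta\le\mu$, define

$$T_R(\mu,\beta)=\frac{s\mu}{d\Lambda_1}+R\min_{k:\,\Lambda_k>0}\frac{\beta+k(s-1)\mu/d}{\Lambda_k}. \tag{1}$$

With $M\approx e^{\mu H}$ and $B\approx e^{\beta H}$, the first term will be the fraction of the horizon covered by the preflight model. The minimum will be the fraction gained per round.

### 3.1 Forecasting Protocol

**Lemma 1.** Let $\kappa,\omega>0$ satisfy $\Lambda_k-k\kappa<\omega$ for all $k$. Suppose that $\operatorname{diam}S_0\le C_0\eta$ and that $S_{j+1}$ lies within $C_0\eta$ of $F_j(S_j)$, with $F_j$ admissible. If $\eta e^{\kappa m}$ is small enough, then each $S_j$, $j\le m$, is covered by $Ce^{\omega j}$ balls of radius $\eta e^{\kappa j}$.

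*Proof.* Consider a block of $b$ steps with composition $\Phi$. Its accumulated error is at most $C_b\eta$. Take a ball of radius $r\ge C_b\eta$, small enough that the linearization error of $\Phi$ on it is at most $r$. Its successors lie within $2r$ of an ellipsoid with semiaxes $r\sigma_i$, where $\sigma_i$ are the singular values of $D\Phi$ at the centre. They are covered by

$$C_d\prod_i\max(1,\sigma_ie^{-\kappa b})=C_d\max_{0\le k\le d}\|\wedge^kD\Phi\|e^{-k\kappa b}$$

balls of radius $re^{\kappa b}$. Fix $b$ so large that this number is always at most $e^{\omega b}$, and iterate from radius $\max(C_0,C_b)\eta$. A last incomplete block and the constant in the radius cost a constant factor. ∎

**Theorem 1.** Let $\Lambda_1>0$, and suppose that $\beta=0$ or $s(s-1)\ge d-1$. Fix $R\ge0$. If $T_R(\mu,\beta)>1$, then for all large $H$ a deterministic protocol solves Problem F with

$$M\le e^{\mu H},\qquad B\le CH^2e^{\beta H}.$$

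With $R=1$ and $H=\tau$, the same budgets solve Problem P for $\tau\le t\le t_1$, provided $\log t_1=o(\tau)$. For time-invariant models one may take $t_1=\infty$.

*Proof.* **Parameters.** We may first shrink $\mu$ and $\beta$ by a common factor, so subexponential factors in $M$ are harmless. Choose $\gamma>0$ with $(1-\gamma)T_R>1$, and let $c$ be $1-\gamma$ times the minimum in (1). Put

$$m=\lfloor cH\rfloor,\quad \kappa=\frac{(s-1)\mu}{dc},\quad \omega=\frac\beta c,\quad \lambda=\frac{\Lambda_1}{1-\gamma},\quad h=e^{-\kappa m/(s-1)},\quad \eta=h^s .$$

Then $h^{-d}\asymp e^{\mu H}$ and $\Lambda_k\le(1-\gamma)(\omega+k\kappa)$ for all $k$. In particular, $\lambda\le\omega+\kappa$. We claim that

$$\lambda/s-\kappa\le\omega/d. \tag{2}$$

It suffices to have $(d-s)\omega\le d(s-1)\kappa$. This is trivial if $\beta=0$. Otherwise it follows from $\omega\le d\kappa/(s-1)$ and $d-s\le(s-1)^2$.

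**Protocol.** To *describe $F_t$ on a set $S$ at radius $r$*, take a smallest cover of $S$ by $r$-balls, chosen by a fixed rule. For each centre, the first drone whose region contains it broadcasts the derivatives of $g_t$ of order less than $s$, rounded to precision $r^s$. Two admissible maps with the same description differ by at most $Cr^s$ on $S$.

Before the flight, describe each $F_t$, $t<H$, on the whole torus at radius $h$. Round $x_0$ to precision $\eta e^{-\lambda Rm}$. Let $S_t^l$ be the set of values of $x_t$ over all models and initial states consistent with this rounding and with the messages up to round $l$. Everyone knows these sets. In round $l+1$, for each $t<\min(H,(l+1)m)$, describe $F_t$ on $S^l_t$ at radius

$$r_t=h\,e^{-\lambda((l+1)m-t)/s}.$$

Finally, output any point of $S_t^R$.

**Accuracy.** After round $l$, two consistent models differ on $S^l_t$ by at most $C\eta e^{\lambda(t-lm)}$. For $t<lm$ this follows from round $l$, and for $t\ge lm$ from the preflight phase. Fix $\lambda'\in(\Lambda_1,\lambda)$. Compositions of $j$ admissible maps are $Ce^{\lambda'j}$-Lipschitz. Telescoping the difference of two orbits and summing a geometric series gives

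$$\operatorname{diam}S_t^l\le C\eta e^{\lambda(t-lm)}. \tag{3}$$

For $l=R$ and $t\le H$, this is at most $C\exp[\lambda H(1-(1-\gamma)T_R)]$, which tends to zero.

**Cost.** Let $t=lm+j$ with $0\le j<m$. Then $S_t^l$ is covered by $Ce^{\omega j}$ balls of radius $\eta e^{\kappa j}$. If $\beta>0$, this is Lemma 1, since consistent maps differ everywhere by at most $C\eta$. If $\beta=0$, it follows from (3) and $\lambda\le\kappa$. By (2),

$$\eta e^{\kappa j}/r_t=e^{(\lambda/s-\kappa)(m-j)}\le e^{\omega(m-j)/d}.$$

Hence $Ce^{\omega m}\le Ce^{\beta H}$ balls of radius $r_t$ suffice. For $t<lm$, the ratio of the bound (3) to $r_t$ is smaller than at $t=lm$, so the same count holds. There are at most $H$ times, and each ball costs $O(H)$ bits. The preflight cost is $O(H^2h^{-d})$.

For Problem P, describe before the flight every map needed during the mission. A time-invariant model has only one such map. At each time, start a new one-round forecast of horizon $\tau$ from the current state. Drone 1 appends the rounded state for the follower. ∎

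### 3.2 Bound on the Information Gained per Round

A *relay* is a random model and initial state with the following structure.

There are tables $V_0,\dots,V_R$, each with $K$ entries of law $\nu$. All entries and $x_0$ are independent. The part of the model known to drone 1 depends only on the even tables, that of drone 2 only on the odd tables, and the other parts are fixed.

The state $x_{lm}$ determines an index $q_l\in\{1,\dots,K\}$, and $q_0$ is uniform. Together with $v_l=V_l(q_l)$, it determines the next $m$ states, or the next $J$ states when $l=R$.

A tilde denotes the result of replacing $v_l$ by an independent $\tilde v\sim\nu$. We require the following, with (a) and (b) holding for every $l<R$.

- **(a)** There is an event $\mathcal G_l$, determined by $(x_{lm},\tilde v)$ and of probability at least $1-p$, such that $\Pr(\mathcal G_l,\ \tilde q_{l+1}=q\mid x_{lm})\le1/K'$ for all $q$.
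- **(b)** Given $V_0,\dots,V_{l-1}$, the index $\tilde q_{l+1}$ is uniform.
- **(c)** $\mathbb E\sup_D\Pr(\tilde x_{Rm+J}\in D\mid x_{Rm})\le1/2$, where $D$ ranges over balls of radius $\varepsilon$.

The next proof follows the induction of Nisan and Wigderson (1993), in the information-theoretic form used by Yehudayoff (2020). We add Shearer's argument (Chung et al., 1986) to separate the two budgets.

**Lemma 2.** Suppose that a relay satisfies

$$(R+1)\left(p+\sqrt{\frac{nM}{K}+\frac{nB(Rm+1)}{K'}}\right)<\frac16 . \tag{4}$$

Then $\Pr(|\hat x_{Rm+J}-x_{Rm+J}|\le\varepsilon)<2/3$ for every $R$-round protocol for Problem F, and for every protocol for Problem P with $\tau\ge m+J$.

*Proof.* **Reduction to rounds.** Fix the random coins. Let $\Pi$ be the preflight transcript. Let $W_l$ consist of $\Pi$, $x_0$, $v_0,\dots,v_{l-1}$ and the messages of rounds $1,\dots,l$. We allow round $l+1$ to depend on $W_l$, and the output on $W_R$.

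This includes Problem P. Assign the messages sent at times in $((l-1)m,lm]$ to round $l+1$. They depend on states up to time $lm$ and, since $\tau\ge m$, only on messages of earlier rounds. The output at time $Rm+J$ uses only messages sent by time $(R-1)m$.

In both problems, the messages $Z$ of the $R$ rounds contain at most $I=nB(Rm+1)$ bits.

**One round.** Let $e_l$ be the expected total variation distance between $\nu$ and the law of $v_l$ given $W_l$. Given $W_l$, the even tables are independent of the odd tables. Indeed, each item revealed is a function of earlier items and of only one of these two families.

Write $V=V_{l+1}$. Let $Y$ consist of $W_l$ and the message of the owner of $V$ in round $l+1$. By conditional independence, $V$ has the same law given $W_{l+1}$ as given $Y$. Likewise, $v_l$ has the same law given $Y$ as given $W_l$. Replacing $v_l$ by $\tilde v$ therefore yields

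$$e_{l+1}\le e_l+p+\mathbb E\sum_qp_q\,\mathrm{TV}\big(\mathrm{law}(V(q)\mid Y),\nu\big), \tag{5}$$

where $p_q=\Pr(\mathcal G_l,\tilde q_{l+1}=q\mid x_{lm})$.

**The two budgets.** Put $\mathbf V=(V_0,\dots,V_{l-1})$ and $Y'=(\Pi,\mathbf V,x_0,Z)$. Then $Y'$ determines $Y$. For an index set $S$, let $D(S\mid\cdot)$ be the relative entropy of the conditional law of $(V(q))_{q\in S}$ with respect to $\nu^S$. By convexity, Pinsker's inequality and Cauchy–Schwarz, the last term of (5) is at most $\sqrt\Delta$, where

$$\Delta=\mathbb E\sum_qp_qD(\{q\}\mid Y').$$

Using new coins, include each $q$ in a random set $S$ with probability $K'p_q\le1$. Relative entropy with respect to a product measure is superadditive, and conditioning on $Z$ increases it by at most $I$ on average. Moreover, $x_0$ is independent of $\Pi$ and the tables. Hence

$$K'\Delta\le\mathbb E\,D(S\mid Y')\le\mathbb E\,D(S\mid\Pi,\mathbf V)+I .$$

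Given $(\Pi,\mathbf V)$, the set $S$ is independent of $V$. By (b), it contains each index with probability at most $K'/K$.

Expand $D(S\mid\Pi,\mathbf V)$ by the chain rule. The term of index $q$ can only increase if it is conditioned on all entries preceding $q$. Averaging over $S$ gives

$$\mathbb E\,D(S\mid\Pi,\mathbf V)\le\frac{K'}K\,\mathbb E\,D(\{1,\dots,K\}\mid\Pi,\mathbf V)\le\frac{K'}K\,nM .$$

Thus $\Delta\le nM/K+I/K'$.

Since $q_0$ is uniform and independent of $(\Pi,V_0)$, superadditivity also gives $e_0\le\sqrt{nM/K}$. By (4) and (5), $e_R<1/6$. By (c), the probability of success is at most $1/2+e_R<2/3$. ∎

### 3.3 Spreading of Small Displacements

**Lemma 3.** Let $f$ be an ergodic volume-preserving diffeomorphism with top Lyapunov exponent $\lambda_1>0$. For each $\delta>0$ there is $C=C(f,\delta)$ with the following property. For each $\gamma>0$ and all large $j$, there is a set $G_j$ of volume at least $1-\delta$ such that

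$$\Pr\big(x+v\in G_j,\ f^j(x+v)\in D\big)\le C(r/\sigma+\sigma).$$

Here $x$ is arbitrary, $v$ is uniform on $[0,\eta]^d$, $D$ is any ball of radius $r$, and $0<\sigma\le\min(1/C,\eta e^{(\lambda_1-\gamma)j})$.

*Proof.* Write $\lambda=\lambda_1$, and let $E(z)$ be the top Oseledets subspace. We use the Oseledets theorem and the temperedness of its constants (Barreira and Pesin, 2007). For almost every $z$, they give $C(z)<\infty$ such that, for all $0\le i\le u$,

$$\|Df^i(z)\|\le C(z)\|Df^i(z)|_{E(z)}\|,\qquad \|Df^{-i}(z)|_{E(z)}\|\le C(z)e^{-3\lambda i/4},$$

$$\|Df^i(f^{-u}z)\|\le C(z)e^{\lambda i+\lambda u/4}.$$

Choose $C_0$ so that $\{C(z)>C_0\}$ has volume at most $\delta/3$. Let $G_j$ be the set where $C(z)\le C_0$, $C(f^jz)\le C_0$ and $\|Df^j(z)\|\ge e^{(\lambda-\gamma)j}$. Its volume is at least $1-\delta$ for large $j$.

Take $z\in G_j$ and $|y|\le r_z:=\sigma/\|Df^j(z)\|$. Note that $r_z\le\eta$. The first two bounds give

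$$|Df^i(z)y|\le C_0^2\sigma e^{-3\lambda(j-i)/4},\qquad 0\le i\le j.$$

In lifted coordinates put $\xi_i=f^i(z+y)-f^i(z)-Df^i(z)y$. Suppose $|\xi_u|\le\sigma e^{-3\lambda(j-u)/4}$ for all $u<i$. Taylor's formula and the third bound give

$$|\xi_i|\le C\sum_{u<i}e^{\lambda(i-u)+\lambda(j-u)/4}\,\sigma^2e^{-3\lambda(j-u)/2}\le C'\sigma^2e^{-\lambda(j-i)}.$$

For small $\sigma$ this closes the induction, so $|\xi_j|\le C'\sigma^2$.

If both $f^j(z)$ and $f^j(z+y)$ lie in $D$, then $|Df^j(z)y|\le2r+C'\sigma^2$. Such $y$ lie in a slab occupying a fraction at most $C(r/\sigma+\sigma)$ of the ball of radius $r_z$.

By the Besicovitch covering theorem, balls of this kind cover $(x+[0,\eta]^d)\cap G_j\cap f^{-j}D$ with bounded overlap. Their total volume is $O(\eta^d)$, which proves the claim. ∎

### 3.4 Exact Thresholds

**Theorem 2.** Let $f$ be an ergodic volume-preserving diffeomorphism with top Lyapunov exponent $\lambda_1>0$. Restrict the $F_t$ to volume-preserving diffeomorphisms, and let Assumption 1 hold. Fix $R\ge0$ and put

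$$\mu_R=\frac{d\lambda_1}{s+R(s-1)} .$$

There is $\varepsilon_0(f)>0$ such that the following hold for $\varepsilon\le\varepsilon_0$.

1. Let $\mu>\mu_R$ and let $\rho$ be small enough. For all large $H$, Problem F is solvable on average with $M\le e^{\mu H}$ and $B=O(H^2)$.
2. Let $\mu<\mu_R$ and let $\rho>0$ be arbitrary. If $M\le e^{\mu H}$ and $\log B=o(H)$, then for all large $H$, Problem F is not solvable on average.

Both statements hold for Problem P with $R=1$ and $H=\tau$. In the first, the protocol succeeds on average at each $t\in[\tau,t_1]$, provided $\log t_1=o(\tau)$. In the second, every protocol fails at some $t\in[t_0,t_0+\tau]$, provided $\tau\le t_0=O(\tau)$.

*Proof.* **Sufficiency.** Decrease $\mu$ slightly as before, and fix a small $\gamma>0$. By $L^1$ convergence in the subadditive ergodic theorem, there is $b$ such that

$$\varphi(x)=\big(\log\|Df^b(x)\|-\lambda_1b\big)^++\gamma b$$

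has mean at most $2\gamma b$. For small $\rho$ and $r_0$, every composition of $b$ admissible maps is $e^{\lambda_1b+\varphi(x)}$-Lipschitz on the $r_0$-ball about $x$.

Call a model and initial state *tame* if $\sum_{ib<H}\varphi(x_{ib})\le7\gamma H$. Every $x_t$ is uniform. By Markov's inequality, tameness has probability at least $2/3$ for large $H$.

Run the protocol of Theorem 1, admitting only tame pairs in the definition of $S_t^l$, with

$$\lambda=\lambda_1,\quad h=e^{-\mu H/d},\quad\eta=h^s,\quad m=\big\lfloor((s-1)\mu/d-8\gamma)H/\lambda\big\rfloor .$$

Compare two tame consistent orbits block by block. There are $O(H)$ error terms, and each is amplified by at most $Ce^{7\gamma H}$ beyond the rate $\lambda$. Hence, for large $H$,

$$\operatorname{diam}S_t^l\le e^{8\gamma H}\eta e^{\lambda(t-lm)}$$

as long as the right side is at most $r_0$.

For $t<(l+1)m$, this bound is at most $he^{-\lambda((l+1)m-t)}\le r_t$. Thus one ball per time suffices, and $B=O(H^2)$. For $l=R$ and $t\le H$, its logarithm is at most

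$$\big(\lambda-(s+R(s-1))\mu/d+8(R+1)\gamma\big)H+O(1),$$

which tends to $-\infty$ for small $\gamma$. Problem P follows as in Theorem 1.

**Construction of a relay.** Choose $\mu'\in(\mu,\mu_R)$ positive, and put $h=1/\lceil e^{\mu'H/d}\rceil$. Divide the torus into $K=h^{-d}$ cubes. Let $q_l$ be the cube containing $x_{lm}$, and let $x_0$ be uniform. Take $\delta=1/(40(R+1))$. The *core* of a cube is the concentric cube of relative volume $1-\delta$. Table entries are uniform on $[0,\eta]^d$, where $\eta=c_0h^s$ and $c_0$ is a small constant.

For a cube $Q$, use coordinates $y$ centred in $Q$. Let $\chi$ be a rescaled fixed cutoff, supported inside $Q$ and equal to one near the core. The vector field

$$X_i=\frac1{d-1}\sum_j\partial_j\big(\chi\,(v_iy_j-v_jy_i)\big)$$

is divergence-free and equals $v$ near the core. Here $d\ge2$ because $\lambda_1>0$. Its time-one map $\Theta_Q^v$ preserves $Q$ and volume, and translates the core by $v$. By scaling, $\|\Theta_Q^v-\mathrm{id}\|_{C^s}\le C\eta h^{-s}$.

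Let drone $i$ own table $l$. Call $Q$ *live* if $f^jQ\subset U_i$ for some $0\le j<w$, and let $j(Q)$ be the first such $j$. By ergodicity, almost every orbit enters a fixed ball compactly contained in $U_i$. Hence, for a large constant $w$ and small $h$, the live cubes have volume at least $1-\delta$.

Let $\Theta_{l,j}$ act as $\Theta_Q^{V_l(Q)}$ on each cube with $j(Q)=j$, and as the identity elsewhere. For $m,J\ge w$ define

$$F_{lm+j}=f^{j+1}\circ\Theta_{l,j}\circ f^{-j}\qquad(0\le l\le R,\ 0\le j<w),$$

and let $F_t=f$ at all other times. These maps preserve volume, equal $f$ outside $U_i$, and are admissible for small $c_0$.

Each $\Theta_{l,j}$ preserves the cubes, so stage $l$ uses only the entry $v_l$. If $x_{lm}$ lies in a live core, then

$$x_{(l+1)m}=f^m(x_{lm}+v_l),$$

and similarly with $J$ steps in the last stage. Given the tables, $x_{lm}$ is uniform. Using one value $\tilde v$ in every live cube also preserves volume, so (b) holds.

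**Choice of times.** Fix $0<\gamma<\min(1/2,\lambda_1)$. Let $m$ and $J$ be the least integers with

$$\eta e^{(\lambda_1-\gamma)m}\ge h^{1-\gamma},\qquad \eta e^{(\lambda_1-\gamma)J}\ge1 .$$

Let $\mathcal G_l$ be the event that $x_{lm}$ lies in a live core and $x_{lm}+\tilde v\in G_m$. Lemma 3 with $\sigma=h^{1-\gamma}$ gives (a), with $p=3\delta$ and $K'=h^{-\gamma}/C$.

For (c), apply Lemma 3 with exceptional volume $1/8$ and $\sigma=\sqrt{\varepsilon_0}$. The quantity in (c) is then at most $2\delta+1/8+2C\sqrt{\varepsilon_0}$. This is below $1/2$ for a suitable $\varepsilon_0(f)$.

Now $M/K\to0$ and $B(Rm+1)/K'\to0$, so (4) holds. Also,

$$Rm+J=(\mu'/\mu_R+O(\gamma))H+O(1)\le H$$

for small $\gamma$. Lemma 2 proves the claim for Problem F.

For Problem P, choose $\mu'<\mu_1$, so that $m+J\le\tau$. Use the relay with $\lceil t_0/m\rceil$ in place of $R$. This number is bounded, so $\delta$ can be fixed using its bound. The time of failure lies in $[t_0,t_0+\tau]$. ∎

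With exponentially large messages, the rest of the Lyapunov spectrum enters.

**Theorem 3.** Let $f(x)=Ax$, where $A\in GL_d(\mathbb Z)$ has an irreducible characteristic polynomial and eigenvalues $|a_1|\ge\dots\ge|a_d|$ with $|a_1|>1$. Evaluate (1) with $\Lambda_k=\log|a_1\cdots a_k|$. Fix $R$, and suppose that $s(s-1)\ge d-1$, $\varepsilon\le\varepsilon_0(f)$ and Assumption 1 hold.

1. If $T_R(\mu,\beta)>1$, the conclusions of Theorem 1 hold for all sufficiently small $\rho$.
2. If $T_R(\mu,\beta)<1$, then for every $\rho>0$ and all large $H$, Problem F is not solvable, even on average, with $M\le e^{\mu H}$ and $B\le e^{(\beta+o(1))H}$. With $R=1$ and $H=\tau$, the same holds for Problem P on $[t_0,t_0+\tau]$, provided $\tau\le t_0=O(\tau)$.

*Proof.* The first statement follows from Theorem 1 and the convergence of the growth rates as $\rho\downarrow0$.

For the second, choose $\mu'>\mu$ and $\beta'\in(\beta,\mu')$ with $T_R(\mu',\beta')<1$. No eigenvalue is a root of unity, so $f$ is ergodic. Use the preceding relay with the same definitions of $h$, $\eta$ and $J$, but with

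$$m=\Big\lfloor\min_{k:\,\Lambda_k>0}\frac{\beta'H+k\log(h/\eta)}{\Lambda_k}\Big\rfloor .$$

Then $Rm+J\le H$ for small $\gamma$, and

$$K_*:=\prod_i\max(1,\eta|a_i|^m/h)=\max_{0\le k\le d}e^{\Lambda_km}(\eta/h)^k\asymp e^{\beta'H}=o(h^{-d}),$$

where $\Lambda_0=0$. Only (a) needs a new proof.

Choose left eigenvectors $\phi_1,\dots,\phi_d$ that are Galois conjugates and have algebraic integer entries. They form a basis. For $z\in\mathbb Z^d\setminus\{0\}$, the product $\prod_i\phi_i(z)$ is therefore a nonzero integer.

Suppose two entries $v,v'$ send the same point of a live core into the same cube. Then $A^m(v-v')=z+O(h)$ for some $z\in\mathbb Z^d$. Thus $|\phi_i(z)|\le C(\eta|a_i|^m+h)$, and

$$\Big|\prod_i\phi_i(z)\Big|\le Ch^dK_*<1 .$$

Hence $z=0$, and $|\phi_i(v-v')|\le C\min(\eta,h|a_i|^{-m})$ for every $i$. The entries leading to any one cube therefore have volume at most $C\eta^d/K_*$.

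So (a) holds with $K'=K_*/C$, where $\mathcal G_l$ is the event that $x_{lm}$ lies in a live core. Since $\mu'>\mu$ and $\beta'>\beta$, condition (4) holds. Lemma 2 finishes both problems as before. ∎

**Remark 1.** The time dependence in these relays can be supplied by a forcing phase, like the one in the target of Saito et al. (2022). Let $\theta_t=t(\sqrt5-1)/2 \bmod 1$. The phases at the first $O(H)$ times are separated by at least $1/(CH)$. Multiply the vector fields $X$ by cutoffs around the phases at which they act. This multiplies $C^s$ norms by $O(H^s)$, and reducing $\eta$ by that factor changes no exponent. Thus both converses also hold for a single time-invariant law $x_{t+1}=F(x_t,\theta_t)$.

### 3.5 Time-Invariant Models with a Horseshoe

**Assumption 2.** The map $f$ is a diffeomorphism. Some iterate $f^N$ has a compact hyperbolic set $\Gamma$ on which it is conjugate to the shift on $\{0,1\}^{\mathbb Z}$. Moreover, $f^j\Gamma\cap\Gamma=\emptyset$ for $0<j<N$, and $\Gamma$ meets both $U_1$ and $U_2$.

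We identify points of $\Gamma$ with sequences. We use the following standard consequences of hyperbolicity and the stable manifold theorem (Katok and Hasselblatt, 1995), with constants $\vartheta<1<L$.

- Sequences that agree on $[-j,j]$ are within $C\vartheta^j$. Those that differ there are at least $L^{-j}/C$ apart.
- Near any point of $\Gamma$ there are affine coordinates $(y,u)$ in which the local stable manifolds of nearby $z\in\Gamma$ are graphs $u=\psi_z(y)$ over a common disc. The graphs are bounded in $C^{s+1}$ and are contracted exponentially by $f^N$.
- For such points, $\|\psi_z-\psi_{z'}\|_{C^0}\le C\vartheta^j$ if $z,z'$ agree on $[-j,j]$, and $\psi_z=\psi_{z'}$ if they agree on $[0,\infty)$.

**Theorem 4.** Let Assumptions 1 and 2 hold, and fix $\rho>0$. There are $\varepsilon_1,C>0$ such that the following hold for $\varepsilon\le\varepsilon_1$, even if only time-invariant models are allowed. Success in Problem F requires

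$$H\le C(R+1)\log(2+M+B+R).$$

Success in Problem P throughout $[t_0,t_0+\tau]$, where $t_0\ge\tau$, requires

$$2+M+B+t_0\ge e^{\tau/C}.$$

*Proof.* Let $P$ be a large integer constant plus $M+B+R$ for Problem F, or plus $M+B+t_0$ for Problem P. Put $K=2P^8$ and $b=\lceil\log_2(PK)\rceil$. We construct a relay with any $R<P$, with $K'=K$, $p=0$ and $m,J=O(\log P)$.

**Sites.** For $i=1,2$, choose a central word $\alpha_i$ whose cylinder lies in $U_i$ and well inside one coordinate neighbourhood. Give both words the same length $e$. Define markers

$$w_i=0\,1^{e+i}\,0^{3-i}\,\alpha_i,$$

with the origin at the centre of $\alpha_i$. Assign distinct words $c(l,q)\in\{00,01\}^b$ to the pairs $(l,q)$. If drone $i$ owns table $l$, define the site

$$z(l,q)=0^\infty\,c(l,q)\,w_i\,0^\infty .$$

For $r=L^{-2b}/C$, the balls of radius $3r$ about the sites are disjoint and lie in the respective sets $U_i$. They meet $\Gamma$ only in sequences with the respective marker at the origin. They also stay a fixed distance from $f^j\Gamma$ for $0<j<N$.

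**Model.** Let the table entries and $q_0$ be uniform on $\{1,\dots,K\}$, and put $x_0=z(0,q_0)$. Associate with each site $z=z(l,q)$, $l<R$, the sequence

$$z^+=0^\infty\,c(l,q)\,w_i\,0^g\,c(l+1,V_l(q))\,w_{3-i}\,0^\infty,$$

whose origin is in $w_i$. For $l=R$, follow $0^g$ instead by $0^\infty$ or $1^\infty$, according to the parity of $V_R(q)$.

Near $z$ define

$$\Theta(y,u)=\big(y,\ u+\chi_z(y,u)(\psi_{z^+}(y)-\psi_z(y))\big),$$

where $\chi_z$ is a rescaled cutoff equal to one within distance $r$ of $z$ and zero beyond $2r$. Elsewhere let $\Theta$ be the identity. Interpolation between $C^0$ and $C^{s+1}$ gives

$$\|\Theta-\mathrm{id}\|_{C^s}\le Cr^{-s}\vartheta^{g/(s+1)}.$$

Take $g$ to be a large constant multiple of $b$. Then $F=f\circ\Theta$ is admissible, and $\vartheta^g/r$ is as small as we wish.

**Orbit.** Put $m=N(g+2b+|w_1|)$. Suppose that $x_{lm}$ lies on the stable graph of $z=z(l,q_l)$, within $C_1\vartheta^g$ of $z$. The map $\Theta$ moves it onto the stable graph of $z^+$. Its subsequent $f$-orbit stays within $O(\vartheta^g)$ of the orbit of $z^+$ and approaches it exponentially.

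Because of their long runs of ones, the markers occur in $z^+$ only where they were placed. Hence the orbit meets no cutoff support before time $(l+1)m$. At that time, $f^mz^+$ agrees with $z(l+1,v_l)$ on $[-g,\infty)$. For suitable $C_1$ and large $g$, the hypothesis therefore holds again, with $q_{l+1}=v_l$. This proves (a) and (b).

Put $J=N(2g+|w_1|)$. At time $Rm+J$, the state is within $O(\vartheta^g)$ of one of the two constant sequences, as selected by the parity of $v_R$. Thus (c) holds with $\varepsilon_1$ equal to one third of their distance.

Our choice of $K$ gives (4). By Lemma 2, success in Problem F forces $H<Rm+J$. For Problem P take $R=\lceil t_0/m\rceil$. If $\tau\ge m+J$, the protocol fails at time $Rm+J\in[t_0,t_0+\tau]$. Hence $\tau<m+J=O(\log P)$. ∎

## 4. Examples

Consider the cat map $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ with $s=2$. Here $\lambda_1=\log((3+\sqrt5)/2)$ and $\Lambda_2=0$. By Theorem 3, the boundary of feasibility for pursuit, in the limit of small $\rho$, is

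$$\tfrac32\mu+\beta=\lambda_1,\qquad 0\le\beta\le\mu .$$

The table shows the asymptotic factor by which one more step of delay multiplies the larger of $M$ and $B$.

| Arrangement | Exponent | Factor |
|---|---|---|
| Undivided model | $0$ | $1$ |
| Divided, only the current state used in flight | $\lambda_1$ | $2.62$ |
| Divided, polynomial bit rate | $2\lambda_1/3$ | $1.90$ |
| Divided, equal budgets | $2\lambda_1/5$ | $1.47$ |

The forced Duffing oscillator has horseshoes for suitable weak forcing and damping (Holmes, 1979). Theorem 4 applies to its period map, cut off outside a large disc, whenever such a horseshoe meets two exclusive regions. We have not verified this condition for the parameters of Saito et al. (2022).

The perturbations in Theorem 4 are small in $C^s$, with $s$ arbitrary. They therefore have bounded norm in the reproducing kernel Hilbert space of any given periodic Matérn kernel, which is a Sobolev space. The lower bounds do not cover a fixed ball for the squared exponential kernel used by Saito et al. A time-invariant model in such a ball is analytic, and can be shared at the required accuracy with polynomially many bits in $\tau$.

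## 5. Conclusion

For the chaotic targets of finite smoothness considered here, dividing the motion model changes the cost of compensating a delay from constant to exponential. For small perturbations of ergodic volume-preserving maps, a polynomial bit rate reduces the shared model to the $s/(2s-1)$-th power of its full size, and this power is optimal for transients $O(\tau)$. For irreducible toral automorphisms and sufficient smoothness, formula (1) gives the full trade-off.

The protocols assume exact measurements and exact local models, and we make no claim about their computation time. The exact exponent for dissipative attractors remains open, as does the exact exponent for time-invariant models without a forcing phase.
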